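\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf 1}
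\newcommand{\dto}{\Rightarrow}
\newcommand{\pto}{\to_{\Pp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Odb}{\widehat\Omega_n^{\rm DB}}
\newcommand{\Opl}{\widehat\Omega_n^{+}}

\begin{document}

\title{A Short Proof of the Weighted-Bridge Limit for Ridge-Regularized
Hotelling Change-Point Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Feng (2026) showed that, when the mean of a functional time series is
constant, their ridge-regularized Hotelling CUSUM processes converge jointly to
weighted sums of squared Brownian bridges. We give a short, self-contained
proof of this theorem. All moment calculations take place in the Sobolev space
that carries the errors, before any discretization. One application of the
Efron--Stein inequality controls both the partial sums and the long-run
covariance estimator. The numerical Fourier map converges in Hilbert--Schmidt
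norm, which turns consistency in the Sobolev space into trace-norm consistency
in $L^2$. The theorem then follows by continuous mapping. No cumulants,
Gaussian couplings or eigenvalue perturbation inequalities are needed. The
argument weakens the moment, dependence and smoothness conditions, and it
removes the condition linking the number of basis functions to the sample size.
\end{abstract}

\section{Introduction}

Many time series are most naturally recorded as sequences of curves, such as
one temperature profile per year. General accounts of such data are given by
\citet{RS05} and \citet{HK12}. A first question about a sequence of curves is
whether its mean stays the same. \citet{BGHK09} tested this hypothesis for
independent curves through a fixed number of principal components, and
\citet{ARS18} treated dependent curves without dimension reduction. Much of the
dependent theory uses the approximability condition of \citet{HK10} and the
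invariance principles of \citet{BHR13} and \citet{Jirak13}.

Standardizing a functional CUSUM by its covariance is delicate because the
eigenvalues tend to zero. In high dimensions, ridge regularization was applied
to Hotelling's statistic by \citet{CPPW11} and to change-point scans by
\citet{LX26}. Weighted fully functional tests were studied by \citet{KRW26}.
\citet{ZF26} combined a growing set of numerical Fourier scores, a ridge
proportional to the trace, and a difference-based (DB) long-run covariance
estimator of the type studied by \citet{Chan22}. Their main result, Theorem~3.1
of that paper, is the joint null limit of the resulting processes over a grid
of ridge values. The calibration of their tests rests on it.

Their proof, the only one we know of, uses sixteen auxiliary lemmas. The
partial sums are handled by the Gaussian coupling of \citet{Jirak13} and a
martingale inequality of \citet{Pinelis94}. The covariance estimator is handled
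by proving that fourth-order cumulants are summable, uniformly in the
discretization. This gives a Hilbert--Schmidt rate, which is converted to a
trace-norm rate at the cost of a factor $\sqrt p$, where $p$ is the number of
scores. A growth condition absorbs that factor. The Hoffman--Wielandt and
Lidskii inequalities then control the estimated weights.

We change the order of the argument and discretize last. By hypothesis the
errors take values in a Sobolev space $\cV$, and the inclusion
$J:\cV\to L^2[0,1]$ is Hilbert--Schmidt. The numerical Fourier map $J_n$
converges to $J$ in Hilbert--Schmidt norm. Under the null hypothesis the DB
estimator factors as
\[
 \Odb=J_n\widehat\Sigma_nJ_n^*,
\]
where the operator $\widehat\Sigma_n$ on $\cV$ involves neither the basis nor
the observation grid. A product of two Hilbert--Schmidt operators is trace
class. Hence consistency of $\widehat\Sigma_n$, with no rate, gives trace-norm
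consistency of $\Odb$.

This factorization is the first of three simplifications. Second, one
Efron--Stein calculation bounds the variance of quadratic forms in the errors
and the fourth moment of linear forms. It replaces the cumulant analysis and
the maximal inequality. Because $J$ is compact, it also leads to a direct proof
of the invariance principle. Third, the centering and scaling constants are
traces of continuous functions of the covariance operator, so individual
eigenvalues are never compared. The only results quoted without proof are
textbook facts, chiefly the Sobolev embedding, martingale convergence, the
Arzel\`a--Ascoli and Prokhorov theorems, and L\'evy's characterization of
Brownian motion.

The individual tools are not new. The variance inequality is due to
\citet{ES81} and \citet{Steele86}, and resampling one innovation is the
dependence measure of \citet{Wu05}. Applying a variance inequality to a square
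to obtain a fourth moment is a familiar device; see \citet{AS94}.
Cumulant-free treatments of quadratic forms, through $m$-dependent and
martingale approximation, were given by \citet{LW10} and, in Hilbert spaces, by
\citet{vD20}. \citet{AW12} model sampling as a bounded operator on a space of
smooth functions. Our invariance principle combines Kolmogorov's chaining with
the method of asymptotically independent increments in
\citet[Section~19]{Bill68}. From \citet{ZF26} we keep the double-sum form of
the estimator, the bound on lag covariances, the final identification of the
limit, and the signal--noise decompositions under alternatives.

Section~\ref{sec:method} recalls the model and the statistic.
Section~\ref{sec:theory} states the null limit and a by-product for
single-change alternatives, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:aux} lists the intermediate results. The null limit is proved
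in Appendices~\ref{app:prelim}--\ref{app:null}, and Appendix~\ref{app:alt}
treats alternatives.

\section{Model and methodology}
\label{sec:method}

Let $\cH=L^2[0,1]$, with norm $\norm\cdot$ and inner product
$\ip\cdot\cdot$. The operator, Hilbert--Schmidt and trace norms are written
$\norm\cdot_{\op}$, $\norm\cdot_{\HS}$ and $\norm\cdot_1$. For a numerical
vector or matrix, $|\cdot|$ is the square root of the sum of squared entries.
In any Hilbert space, $x\otimes y$ is the operator $z\mapsto\ip yz x$, formed
with the inner product of that space. Constants $C$ do not depend on $n$.

The model and statistics in this section are those of \citet{ZF26}. The curves
satisfy
\[
 X_i=\mu+\delta_n\ind(i>\tau_n)+e_i,\qquad 1\le i\le n,
\]
where $\mu,\delta_n\in C[0,1]$ and the errors are centered and stationary. The
null hypothesis is $H_0:\delta_n=0$.

\subsection{Numerical Fourier scores}

Let $\{\phi_j\}$ be the real Fourier basis. It consists of the constant $1$, of
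frequency zero, and the functions $\sqrt2\cos(2\pi rt)$ and
$\sqrt2\sin(2\pi rt)$, of frequency $r\ge1$. For a grid size $N=N_n$ and a
dimension $p=p_n$, the trapezoidal rule and the numerical Fourier map are
\[
 Q_N(f)=\frac1{N-1}\Big\{\frac{f(0)+f(1)}2
 +\sum_{l=1}^{N-2}f\Big(\frac l{N-1}\Big)\Big\},
 \qquad
 J_nf=\sum_{j=1}^pQ_N(f\phi_j)\phi_j .
\]
We identify $\R^p$ with the span of $\phi_1,\ldots,\phi_p$ and extend
$p\times p$ covariance matrices by zero. The score vector of $X_i$ is then
$J_nX_i$. This identification leaves the value of every statistic unchanged.

\subsection{Difference-based long-run covariance}

Fix $c_0,\ldots,c_m$ with $\sum_qc_q=0$ and $\sum_qc_q^2=1$. For an integer
spacing $h=h_n$, put $N_D=n-mh$ and
\[
 Y_i=\sum_{q=0}^mc_qJ_nX_{i+(m-q)h},\qquad 1\le i\le N_D .
\]
Given a kernel $K$ and an integer bandwidth $\ell=\ell_n$, the edge-corrected
estimator is the kernel-weighted sum of the averaged lag products of the $Y_i$:
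\begin{equation}\label{eq:DB}
 \Odb=\sum_{i,j=1}^{N_D}\omega_{ij}\,Y_i\otimes Y_j,
 \qquad
 \omega_{ij}=\frac{K\{(i-j)/\ell\}}{N_D-|i-j|}\,\ind(|i-j|<\ell).
\end{equation}
Replacing its negative eigenvalues by zero gives $\Opl$.

\subsection{Ridge CUSUM statistic}

For $a>0$ and a nonzero, nonnegative trace-class operator $\Lambda$ on $\cH$
with eigenvalues $\lambda_j(\Lambda)$, define
\begin{equation}\label{eq:RA}
 R_a(\Lambda)=\{\Lambda+a\tr(\Lambda)\Id\}^{-1},
 \qquad
 A_r(a,\Lambda)
 =\sum_j\Big\{\frac{\lambda_j(\Lambda)}{\lambda_j(\Lambda)+a\tr\Lambda}\Big\}^r
 =\tr\big[\{\Lambda R_a(\Lambda)\}^r\big]
\end{equation}
for $r=1,2$. With $t_k=k/n$ and $1\le k<n$, let
\[
 \widehat S_n(k)=\frac1{\sqrt n}
 \Big(\sum_{i=1}^kJ_nX_i-t_k\sum_{i=1}^nJ_nX_i\Big),
 \qquad
 V_{n,a}(k)=\frac{\ip{\widehat S_n(k)}{R_a(\Opl)\widehat S_n(k)}}{t_k(1-t_k)} .
\]
Fix $0<\epsilon<1/2$ and let $\cK_n=\{k:\epsilon\le t_k\le1-\epsilon\}$. The
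standardized process and its maximum are
\[
 D_{n,a}(k)=\frac{V_{n,a}(k)-A_1(a,\Opl)}{\{2A_2(a,\Opl)\}^{1/2}},
 \qquad
 T_{n,a}=\max_{k\in\cK_n}D_{n,a}(k).
\]
If $\Opl=0$, then $V_{n,a}$, $D_{n,a}$ and $T_{n,a}$ are set to zero.

\section{Main theoretical results}
\label{sec:theory}

Four conditions are used.

\begin{assumption}[Weak dependence]\label{ass:dep}
Let $\cV$ be the Sobolev space $H^\varsigma[0,1]$ for some $\varsigma>1/2$. The
errors are $e_i=\mathfrak G(\eta_i,\eta_{i-1},\ldots)$, where the $\eta_i$ are
independent and identically distributed and $\mathfrak G$ is a measurable map
into $\cV$. They satisfy $\E e_0=0$, $\E\norm{e_0}_\cV^4<\infty$ and
\[
 \sum_{M\ge1}\mathfrak d(M)<\infty,
 \qquad
 \mathfrak d(M)=\{\E\norm{e_0-e_{0,M}}_\cV^4\}^{1/4}.
\]
Here $e_{i,M}$ is obtained from $e_i$ by replacing all $\eta_j$ with $j\le i-M$
by fresh independent copies.
\end{assumption}

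\begin{assumption}[Grid]\label{ass:grid}
Both $p$ and $N$ tend to infinity. For all large $n$, the frequencies of
$\phi_1,\ldots,\phi_p$ are smaller than $(N-1)/2$.
\end{assumption}

\begin{assumption}[Kernel and bandwidth]\label{ass:kernel}
The kernel is even, bounded and continuous at zero, with $K(0)=1$. Moreover,
$\ell\to\infty$, $h\ge2\ell$ and $h=o(n)$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
The long-run covariance operator $\Omega=\sum_{u\in\Z}\E(e_u\otimes e_0)$ on
$\cH$ has positive trace. The ridge grid $\cG\subset(0,\infty)$ is fixed and
finite.
\end{assumption}

These conditions follow from Assumptions~3.1--3.4 of \citet{ZF26}. That paper
takes $\varsigma>5/2$ and imposes, also in the norm of $\cV$, a moment of order
$\nu>4$ and a polynomially weighted $L^\nu$ version of our summability
condition. It assumes $\max_{j\le p}\norm{\phi_j'}_\infty\le Cp$ and
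$p^{5/2}=o(N^2)$, so the frequencies are $O(p)=o(N)$. It requires an even
bounded kernel with $|1-K(x)|\le C|x|^{\beta_K}$ for some $\beta_K>0$, together
with $\ell\to\infty$, $2\ell\le h\le C\ell$ and $\ell+mh=o(n)$. Its further
condition $\sqrt p\,\{(\ell/N_D)^{1/2}+\ell^{-\beta_K}\}\to0$ is not needed
here.

By Lemma~\ref{lem:cov}, $\Omega$ is nonnegative and trace class. Let
$\lambda_j$ be its positive eigenvalues, finitely or infinitely many, with
orthonormal eigenfunctions $\psi_j$. Write
\[
 w_j(a)=\frac{\lambda_j}{\lambda_j+a\tr\Omega},
 \qquad
 A_r(a)=A_r(a,\Omega)=\sum_jw_j(a)^r,
 \qquad R_a=R_a(\Omega).
\]

\subsection{Null distribution}

For independent standard Brownian bridges $B_j$, put
\begin{equation}\label{eq:limit}
 \cD_a(t)=\{2A_2(a)\}^{-1/2}\sum_jw_j(a)
 \Big\{\frac{B_j(t)^2}{t(1-t)}-1\Big\}.
\end{equation}
By the comparison of assumptions above, the next result contains Theorem~3.1 of
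\citet{ZF26}.

\begin{theorem}[Joint null limit]\label{thm:null}
Let $H_0$ and Assumptions~\ref{ass:dep}--\ref{ass:nondeg} hold. Almost surely,
the series \eqref{eq:limit} converges uniformly on $[\epsilon,1-\epsilon]$, and
\begin{equation}\label{eq:main1}
 \{D_{n,a}(\lfloor n\,\cdot\rfloor)\}_{a\in\cG}\dto\{\cD_a\}_{a\in\cG}
 \quad\text{in }\ell^\infty([\epsilon,1-\epsilon])^{\cG}.
\end{equation}
The scan statistics satisfy
\begin{equation}\label{eq:main2}
 \{T_{n,a}\}_{a\in\cG}\dto
 \Big\{\sup_{\epsilon\le t\le1-\epsilon}\cD_a(t)\Big\}_{a\in\cG},
\end{equation}
and the limit has covariance
\begin{equation}\label{eq:main3}
 \Cov\{\cD_a(t),\cD_{a'}(t')\}
 =\frac{\{(t\wedge t')-tt'\}^2}{t(1-t)t'(1-t')}\,
 \frac{\sum_jw_j(a)w_j(a')}{\{A_2(a)A_2(a')\}^{1/2}} .
\end{equation}
\end{theorem}

\subsection{Local alternatives, consistency and localization}

The same argument also gives Theorems~3.3, 3.4 and~3.6 of \citet{ZF26}, again
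with no condition linking $p$ to $n$. Put $d_n=J_n\delta_n$,
$g(t,\vartheta)=(t\wedge\vartheta)-t\vartheta$ and
$\mathbb B(t)=\sum_j\sqrt{\lambda_j}B_j(t)\psi_j$.

\begin{theorem}[One change]\label{thm:alt}
Let Assumptions~\ref{ass:dep}--\ref{ass:nondeg} hold, and let
$\vartheta_n=\tau_n/n\to\vartheta\in(\epsilon,1-\epsilon)$.

\smallskip\noindent
{\rm(a)} If $\sqrt n\,d_n\to d$ in $\cH$, then \eqref{eq:main1} and
\eqref{eq:main2} hold with $\cD_a(t)$ replaced by
\[
 \cD_a(t)+\frac{g(t,\vartheta)^2\ip d{R_ad}
 -2g(t,\vartheta)\ip{R_ad}{\mathbb B(t)}}{t(1-t)\{2A_2(a)\}^{1/2}} .
\]
{\rm(b)} If $n\norm{d_n}^2\to\infty$ and $\ell h\norm{d_n}^2/n\to0$, then, for
each $a\in\cG$,
\begin{equation}\label{eq:drift}
 \max_{k\in\cK_n}\Big|\frac{V_{n,a}(k)}{n\ip{d_n}{R_ad_n}}
 -\frac{g(t_k,\vartheta_n)^2}{t_k(1-t_k)}\Big|\pto0 .
\end{equation}
Moreover, $T_{n,a}\pto\infty$, and the smallest maximizer $\widehat\tau_{n,a}$
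of $V_{n,a}$ on $\cK_n$ satisfies $\widehat\tau_{n,a}/n\pto\vartheta$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The ridge scan is a continuous function of a partial-sum process and a
trace-class operator, and one moment inequality controls both. The Sobolev
regularity that \citet{ZF26} assume for numerical integration also supplies
tightness and trace-norm convergence. The number of scores is therefore limited
only by the observation grid. We have not tracked the rates in their auxiliary
lemmas, which the limit theorem does not require. Nor have we revisited their
results on calibration, local power and multiple changes.

\appendix

\section{Auxiliary results for the main theorems}
\label{app:aux}

Assumptions~\ref{ass:dep}--\ref{ass:nondeg} are in force from now on. Let
$J:\cV\to\cH$ be the inclusion. When we take norms or adjoints, $J_n$ is also
regarded as an operator from $\cV$ to $\cH$. The symbol $\norm Z_{L^q}$ denotes
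the $L^q$ norm of $\norm Z_\cV$ if $Z$ is a random function, and that of
$\norm Z_{\HS}$ if $Z$ is a random operator on $\cV$. Tensor products of errors
are henceforth formed in $\cV$. For $v\in\R^n$ and $b\in\R^{n\times n}$, both
extended by zero to all integer indices, let
\[
 L(v)=\sum_iv_ie_i,\qquad
 F(b)=\sum_{i,j}b_{ij}\,e_i\otimes e_j,\qquad
 \Gamma_u=\E(e_u\otimes e_0).
\]

\subsection{Weak dependence and numerical projection}

\begin{lemma}[Numerical Fourier map]\label{lem:J}
The operator $J$ is Hilbert--Schmidt, and $\norm{J_n-J}_{\HS}\to0$.
\end{lemma}

\begin{lemma}[Long-run covariance]\label{lem:cov}
The sum $\gamma=\sum_{u\in\Z}\norm{\Gamma_u}_{\HS}$ is finite, and
$\Sigma=\sum_u\Gamma_u$ is nonnegative. The series defining $\Omega$ converges
in trace norm to $J\Sigma J^*$.
\end{lemma}

\begin{lemma}[Linear and quadratic forms]\label{lem:moment}
For all $n$, $v$ and $b$,
\[
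 \norm{L(v)}_{L^4}\le C|v|,
 \qquad
 \norm{F(b)-\E F(b)}_{L^2}\le C|b| .
\]
\end{lemma}

Let $W_n(t)=\sqrt n\int_0^te_{\lceil ns\rceil}\,ds$. This is the polygonal path
in $\cV$ with $W_n(t_k)=n^{-1/2}\sum_{i=1}^ke_i$.

\begin{lemma}[Invariance principle]\label{lem:fclt}
We have $J_nW_n\dto W$ in $C([0,1],\cH)$, where
$W(t)=\sum_j\sqrt{\lambda_j}\beta_j(t)\psi_j$ and the $\beta_j$ are independent
standard Brownian motions.
\end{lemma}

\subsection{Difference-based long-run covariance}

\begin{lemma}[Trace-norm consistency]\label{lem:DB}
Under $H_0$, $\norm{\Odb-\Omega}_1\pto0$ and $\norm{\Opl-\Omega}_1\pto0$.
\end{lemma}

\section{Preliminary operator and probability results}
\label{app:prelim}

The Hilbert--Schmidt and trace norms of $x\otimes y$ both equal the product of
the norms of $x$ and $y$. We also use the standard inequalities
\begin{equation}\label{eq:ideal}
 |\tr(ST)|\le\norm{ST}_1\le\norm S_1\norm T_{\op},
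 \qquad
 \norm{STU}_1\le\norm S_{\HS}\norm T_{\op}\norm U_{\HS}.
\end{equation}

\begin{lemma}[Positive part]\label{lem:plus}
Let $S$ be a self-adjoint operator of finite rank with positive part $S^+$, and
let $\Lambda$ be nonnegative and trace class. Then
$\norm{S^+-\Lambda}_1\le2\norm{S-\Lambda}_1$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the negative eigenspaces of $S$.
Since $\tr(\Lambda P)\ge0$,
\[
 \norm{S^+-S}_1=-\tr(SP)\le\tr\{(\Lambda-S)P\}\le\norm{\Lambda-S}_1 .
\]
The triangle inequality completes the proof.
\end{proof}

Put $\cF_k=\sigma(\eta_j:j\le k)$. For a function $Z$ of the innovations, let
$Z^{(k)}$ be its value after the single innovation $\eta_k$ is replaced by an
independent copy.

\begin{lemma}[Efron--Stein inequality]\label{lem:ES}
If $Z$ is a square-integrable, $\cF_n$-measurable random element of a separable
Hilbert space, then
$\norm{Z-\E Z}_{L^2}^2\le\sum_{k\le n}\norm{Z-Z^{(k)}}_{L^2}^2$.
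\end{lemma}

\begin{proof}
The martingale differences
$\E(Z\mid\cF_k)-\E(Z\mid\cF_{k-1})=\E(Z-Z^{(k)}\mid\cF_k)$ are orthogonal. By
reverse martingale convergence and Kolmogorov's zero--one law, they sum to
$Z-\E Z$ in $L^2$. The claim follows because conditional expectation contracts
the $L^2$ norm.
\end{proof}

\section{Proofs for the numerical projection and the partial sums}

\subsection{Proof of Lemma~\ref{lem:J}}

Let $\{f_k\}$ be an orthonormal basis of $\cV$. Since $\varsigma>1/2$, the
space $\cV$ embeds continuously in a H\"older space $C^\alpha[0,1]$ with
$\alpha>0$ \citep[Theorem~8.2]{DPV12}. Evaluation at $t$ is therefore a bounded
functional on $\cV$, and it is norm-continuous in $t$. Its squared norm
$\rho(t)=\sum_kf_k(t)^2$ is thus continuous, and
$\norm J_{\HS}^2=\int_0^1\rho(t)\,dt<\infty$.

By the geometric sum formula, $Q_N$ integrates $\exp(2\pi\mathrm irt)$ exactly
for integers $|r|<N-1$. Hence, for large $n$, the functions
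$\phi_1,\ldots,\phi_p$ are orthonormal for the nonnegative bilinear form
$(f,\tilde f)\mapsto Q_N(f\tilde f)$. Bessel's inequality gives
$\norm{J_nf}^2\le Q_N(f^2)$, and so
\[
 \norm{J_n}_{\HS}^2\le\sum_kQ_N(f_k^2)=Q_N(\rho)\longrightarrow\norm J_{\HS}^2 .
\]
For fixed $j$ and $k$ and large $n$, we have
$\ip{J_nf_k}{\phi_j}=Q_N(f_k\phi_j)\to\ip{Jf_k}{\phi_j}$. Thus the bounded
sequence $J_n$ converges weakly to $J$ in the space of Hilbert--Schmidt
operators. It follows that
\[
 \limsup_n\norm{J_n-J}_{\HS}^2
 =\limsup_n\norm{J_n}_{\HS}^2-\norm J_{\HS}^2\le0 .
\]

\subsection{Proof of Lemma~\ref{lem:cov}}

For $u\ge1$, the variable $e_{u,u}$ is centered and independent of $e_0$. Hence
$\Gamma_u=\E\{(e_u-e_{u,u})\otimes e_0\}$ and
$\norm{\Gamma_u}_{\HS}\le\mathfrak d(u)\norm{e_0}_{L^2}$. As
$\Gamma_{-u}=\Gamma_u^*$, we get $\gamma<\infty$. By stationarity and the
Cauchy--Schwarz inequality,
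\begin{equation}\label{eq:cov}
 \E\{L(v)\otimes L(v)\}=\sum_u\Big(\sum_iv_{i+u}v_i\Big)\Gamma_u,
 \qquad
 \Big|\sum_iv_{i+u}v_i\Big|\le|v|^2 .
\end{equation}
For $v_1=\cdots=v_n=n^{-1/2}$, these nonnegative operators tend to $\Sigma$ by
dominated convergence, so $\Sigma$ is nonnegative. The lag-$u$ covariance
operator in $\cH$ is $J\Gamma_uJ^*$, and the last assertion follows from
\eqref{eq:ideal}.

\subsection{Proof of Lemma~\ref{lem:moment}}

Put $\theta_u=\norm{e_u-e_u^{(0)}}_{L^4}$, so that
$\norm{e_i-e_i^{(k)}}_{L^4}=\theta_{i-k}$. Clearly $\theta_u=0$ for $u<0$ and
$\theta_0\le2\norm{e_0}_{L^4}$. For $u\ge1$, the variable $e_{u,u}$ does not
involve $\eta_0$. It is therefore at $L^4$ distance $\mathfrak d(u)$ from both
$e_u$ and $e_u^{(0)}$, and $\theta_u\le2\mathfrak d(u)$. Hence
$\Theta=\sum_u\theta_u<\infty$.

Let $\kappa_n=\sup\{\norm{L(v)}_{L^4}:v\in\R^n,\ |v|=1\}$. It is finite, being
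at most $\sqrt n\norm{e_0}_{L^4}$. Writing $b_{i\cdot}$ and $b_{\cdot i}$ for
the $i$th row and column of $b$, we have
\[
 F(b)-F(b)^{(k)}
 =\sum_i(e_i-e_i^{(k)})\otimes L(b_{i\cdot})
 +\sum_iL(b_{\cdot i})^{(k)}\otimes(e_i-e_i^{(k)}).
\]
Since $L(v)^{(k)}$ has the same law as $L(v)$, the Cauchy--Schwarz inequality
gives
\[
 \norm{F(b)-F(b)^{(k)}}_{L^2}
 \le\kappa_n\sum_i\theta_{i-k}\,(|b_{i\cdot}|+|b_{\cdot i}|).
\]
Convolution with $\theta$ has norm at most $\Theta$ on square-summable
sequences. Lemma~\ref{lem:ES} therefore yields
\begin{equation}\label{eq:key}
 \norm{F(b)-\E F(b)}_{L^2}\le2\Theta\kappa_n|b| .
\end{equation}
Now take $b=vv^\top$ with $|v|=1$, so that $|b|=1$ and
$F(b)=L(v)\otimes L(v)$. By \eqref{eq:cov} and \eqref{eq:key},
\[
 \norm{L(v)}_{L^4}^2=\norm{F(b)}_{L^2}\le\gamma+2\Theta\kappa_n .
\]
Thus $\kappa_n^2\le\gamma+2\Theta\kappa_n$, which gives
$\kappa_n\le2\Theta+\sqrt\gamma$ for every $n$. This is the first inequality of
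the lemma, and \eqref{eq:key} becomes the second.

\subsection{Proof of Lemma~\ref{lem:fclt}}

For $s<t$ we have $W_n(t)-W_n(s)=L(v)$, where $v_i$ is $\sqrt n$ times the
length of $(s,t]\cap(t_{i-1},t_i]$. Since $0\le v_i\le n^{-1/2}$ and
$\sum_iv_i=\sqrt n(t-s)$, we have $|v|^2\le t-s$. By Lemma~\ref{lem:moment},
\begin{equation}\label{eq:incr}
 \E\norm{W_n(t)-W_n(s)}_\cV^4\le C(t-s)^2 .
\end{equation}

We first prove tightness. Let $\Delta_{n,r}$ be the largest $\cV$-norm of an
increment of $W_n$ over one of the $2^r$ dyadic intervals of length $2^{-r}$.
By \eqref{eq:incr}, $\E\Delta_{n,r}^4\le C2^{-r}$, so
$H_n=2\sum_{r\ge0}2^{r/8}\Delta_{n,r}$ satisfies $\E H_n\le C$. An interval
with dyadic endpoints splits into dyadic intervals, at most two of each length.
Together with continuity, this gives
\[
 \norm{W_n(t)-W_n(s)}_\cV\le H_n|t-s|^{1/8},\qquad s,t\in[0,1].
\]
Since $W_n(0)=0$ and $J$ is compact, the Arzel\`a--Ascoli theorem shows that
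$JW_n$ is tight in $C([0,1],\cH)$. Also,
$\sup_t\norm{(J_n-J)W_n(t)}\le\norm{J_n-J}_{\op}H_n\pto0$. By Prokhorov's
theorem, it remains to identify the law of an arbitrary subsequential limit $W$
of $JW_n$.

Fix $s<t$ and put $k=\lceil ns\rceil$. The restriction of $W_n$ to $[0,s]$ is
$\cF_k$-measurable, whereas $Z_n=n^{-1/2}\sum_{k<i\le nt}e_{i,i-k}$ is
independent of $\cF_k$. Moreover,
\[
 \norm{W_n(t)-W_n(s)-Z_n}_{L^4}
 \le n^{-1/2}\Big\{2\norm{e_0}_{L^4}+\sum_{M\ge1}\mathfrak d(M)\Big\}
 \longrightarrow0 .
\]
Independence is preserved under joint weak limits, so $W(t)-W(s)$ is
independent of the restriction of $W$ to $[0,s]$.

The nonzero weights $v_i$ above are consecutive, and all but at most two equal
$n^{-1/2}$. Hence $\sum_iv_{i+u}v_i\to t-s$ for each $u$. By \eqref{eq:cov} and
dominated convergence, the covariance operator of $J\{W_n(t)-W_n(s)\}$ tends to
$(t-s)\Omega$. The bound \eqref{eq:incr} gives uniform integrability, so
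$W(t)-W(s)$ is centered with covariance operator $(t-s)\Omega$.

In particular, $W$ has no component in $\ker\Omega$, and
$W=\sum_j\sqrt{\lambda_j}\beta_j\psi_j$ with
$\beta_j=\lambda_j^{-1/2}\ip W{\psi_j}$. By the last two paragraphs, the
processes $\beta_j(t)$ and $\beta_j(t)\beta_l(t)-t\ind(j=l)$ are continuous
martingales in the filtration of $W$, and they start at zero. L\'evy's
characterization \citep[Theorem~IV.3.6]{RY99} states that any finitely many
processes $\beta_j$ with these properties are independent standard Brownian
motions. This determines the law of $W$.

\section{Proof for the difference-based estimator}

We prove Lemma~\ref{lem:DB}. Under $H_0$ the mean cancels from $Y_i$, because
$\sum_qc_q=0$. Thus \eqref{eq:DB} becomes $\Odb=J_n\widehat\Sigma_nJ_n^*$,
where
\[
 \widehat\Sigma_n=\sum_{q,q'=0}^mc_qc_{q'}F_{qq'},
 \qquad
 F_{qq'}=\sum_{i,j=1}^{N_D}\omega_{ij}\,e_{i+(m-q)h}\otimes e_{j+(m-q')h}.
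\]
Each $F_{qq'}$ equals $F(b)$ for a translate $b$ of the matrix $\omega$. By
Lemma~\ref{lem:moment},
\[
 \norm{F_{qq'}-\E F_{qq'}}_{L^2}^2\le C|\omega|^2
 =C\sum_{|r|<\ell}\frac{K(r/\ell)^2}{N_D-|r|}=O(\ell/n)\longrightarrow0 .
\]
The mean is $\E F_{qq'}=\sum_{|r|<\ell}K(r/\ell)\Gamma_{r+(q'-q)h}$. If $q=q'$,
it tends to $\Sigma$ by dominated convergence. If $q\ne q'$, then $h\ge2\ell$
bounds its Hilbert--Schmidt norm by
$C\sum_{|u|\ge\ell}\norm{\Gamma_u}_{\HS}\to0$. Since $\sum_qc_q^2=1$, we
conclude that $\norm{\widehat\Sigma_n-\Sigma}_{\HS}\pto0$. Now
\eqref{eq:ideal} and Lemma~\ref{lem:J} give
\[
 \norm{\Odb-\Omega}_1
 \le\norm{J_n}_{\HS}^2\norm{\widehat\Sigma_n-\Sigma}_{\op}
 +\norm{J_n-J}_{\HS}\norm\Sigma_{\op}(\norm{J_n}_{\HS}+\norm J_{\HS})\pto0 .
\]
The assertion for $\Opl$ follows from Lemma~\ref{lem:plus}.

\section{Proof of the null limit}
\label{app:null}

We prove Theorem~\ref{thm:null}. Let $I=[\epsilon/2,1-\epsilon/2]$. For
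$x\in C([0,1],\cH)$, write $x^\circ(t)=x(t)-tx(1)$. For a nonnegative
trace-class operator $\Lambda\ne0$, define
\[
 \Phi_a(x,\Lambda)(t)=\{2A_2(a,\Lambda)\}^{-1/2}
 \Big\{\frac{\ip{x^\circ(t)}{R_a(\Lambda)x^\circ(t)}}{t(1-t)}
 -A_1(a,\Lambda)\Big\},\qquad t\in I,
\]
and put $\Phi_a(x,0)=0$. Let $\Lambda\ne0$ vary in trace norm. The trace and
operator inversion are continuous, so $R_a(\Lambda)$ varies continuously in
operator norm. By \eqref{eq:RA} and \eqref{eq:ideal}, $A_1(a,\Lambda)$ and
$A_2(a,\Lambda)>0$ are continuous as well. Hence $\Phi_a$, as a map into
$C(I)$, is continuous at every $(x,\Lambda)$ with $\Lambda\ne0$.
Lemmas~\ref{lem:fclt} and~\ref{lem:DB}, Slutsky's lemma and the continuous
mapping theorem give
\begin{equation}\label{eq:cmt}
 \{\Phi_{n,a}\}_{a\in\cG}:=\{\Phi_a(J_nW_n,\Opl)\}_{a\in\cG}
 \dto\{\Phi_a(W,\Omega)\}_{a\in\cG}\quad\text{in }C(I)^{\cG}.
\end{equation}

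To identify the limit, take $B_j(t)=\beta_j(t)-t\beta_j(1)$. Then
$W^\circ=\mathbb B$ and
\[
 \ip{W^\circ(t)}{R_aW^\circ(t)}=\sum_jw_j(a)B_j(t)^2 .
\]
The terms are nonnegative and continuous, and the sum is continuous. By Dini's
theorem the series converges uniformly. Thus $\Phi_a(W,\Omega)=\cD_a$.

Under $H_0$, $\widehat S_n(k)=(J_nW_n)^\circ(t_k)$, so
$D_{n,a}(k)=\Phi_{n,a}(t_k)$ exactly whenever $t_k\in I$. For large $n$, both
\[
 \sup_{\epsilon\le t\le1-\epsilon}|D_{n,a}(\lfloor nt\rfloor)-\Phi_{n,a}(t)|
 \qquad\text{and}\qquad
 \Big|T_{n,a}-\sup_{\epsilon\le t\le1-\epsilon}\Phi_{n,a}(t)\Big|
\]
are therefore at most the modulus of continuity of $\Phi_{n,a}$ at $1/n$. This
modulus is $o_{\Pp}(1)$, because $\Phi_{n,a}$ is tight in $C(I)$. Hence
\eqref{eq:cmt} implies \eqref{eq:main1} and \eqref{eq:main2}.

Finally, the terms of \eqref{eq:limit} are independent and centered, and the
series converges in $L^2$ because $A_2(a)<\infty$. The Gaussian identity
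$\Cov\{B_j(t)^2,B_j(t')^2\}=2\{(t\wedge t')-tt'\}^2$ now gives
\eqref{eq:main3}. This completes the proof of Theorem~\ref{thm:null}.

\section{Proofs under alternatives}
\label{app:alt}

We prove Theorem~\ref{thm:alt}. In both parts,
$\pi_n=\ell h\norm{d_n}^2/n\to0$; in part~(a) this holds because
$\ell h=o(n^2)$. We first check that $\Opl$ remains consistent. Write
$Y_i=J_ny_i+v_id_n$, where
\[
 y_i=\sum_qc_qe_{i+(m-q)h},
 \qquad
 v_i=\sum_qc_q\ind\{i+(m-q)h>\tau_n\}.
\]
The $v_i$ are bounded and vanish unless $\tau_n-mh<i\le\tau_n$, so
$|v|^2\le Ch$. The symmetric matrix $\omega$ has absolute row sums $O(\ell/n)$,
so $|\omega v|\le C\ell\sqrt h/n$. With $z=\sum_i(\omega v)_iy_i$,
\[
 \Odb-J_n\widehat\Sigma_nJ_n^*
 =(v^\top\omega v)\,d_n\otimes d_n+d_n\otimes J_nz+J_nz\otimes d_n .
\]
Lemma~\ref{lem:moment} gives $\norm z_{L^4}\le C|\omega v|$. The right side
therefore has trace norm $O_{\Pp}\{\pi_n+(\pi_n\ell/n)^{1/2}\}=o_{\Pp}(1)$. By
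Lemmas~\ref{lem:DB} and~\ref{lem:plus}, $\norm{\Opl-\Omega}_1\pto0$.

Next, put $x_n(t)=\sqrt n\,(t-\vartheta_n)_+d_n$. Then
\[
 \widehat S_n(k)=(J_nW_n+x_n)^\circ(t_k),
 \qquad
 x_n^\circ(t)=-\sqrt n\,g(t,\vartheta_n)d_n .
\]
In part~(a), $x_n$ converges uniformly to $x(t)=(t-\vartheta)_+d$. The argument
of Appendix~\ref{app:null} applies with the limit $\Phi_a(W+x,\Omega)$.
Expanding the quadratic form gives the stated process.

In part~(b), Lemma~\ref{lem:fclt} shows that, uniformly in $k$,
\[
 \frac{\widehat S_n(k)}{\sqrt n\norm{d_n}}
 =-g(t_k,\vartheta_n)\frac{d_n}{\norm{d_n}}+o_{\Pp}(1).
\]
Also, $\norm{R_a(\Opl)-R_a}_{\op}\pto0$ and
$\ip{d_n}{R_ad_n}\ge\norm{d_n}^2/\{(1+a)\tr\Omega\}$. These three facts give
\eqref{eq:drift}. The function $g(t,\vartheta)^2/\{t(1-t)\}$ equals
$(1-\vartheta)^2t/(1-t)$ for $t\le\vartheta$ and $\vartheta^2(1-t)/t$ for
$t\ge\vartheta$. It is continuous, with a unique and positive maximum at
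$\vartheta$. Since $g(\cdot,\vartheta_n)\to g(\cdot,\vartheta)$ uniformly,
\eqref{eq:drift} yields $\widehat\tau_{n,a}/n\pto\vartheta$ and
$\max_{k\in\cK_n}V_{n,a}(k)\pto\infty$. As $A_r(a,\Opl)\pto A_r(a)>0$, it
follows that $T_{n,a}\pto\infty$.

\end{document}
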